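\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{{\mathsf{T}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Short Proofs for Online Learning\\ of Dynamic Parameters in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the two theorems of Shahrampour, Rakhlin and Jadbabaie on agents who track a moving state over a social network. The first is a formula for the steady state mean-square deviation (MSD), and the second is a high-probability bound on regret. We derive each in a few lines from the matrix $M=(I-Q^2)^{-1}$, where $Q$ governs the error process. The noise covariance $S$ commutes with $Q$, so the steady state covariance is $MS$, and the MSD formula is its normalized trace. The quadratic form of $M$ then telescopes the cumulative loss into a scalar martingale, which removes the need for matrix concentration. The resulting regret bound is smaller than the original by a factor of at least the number of agents. The proofs are self-contained.
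\end{abstract}

\section{Introduction}

Agents in sensor and social networks often have to follow a quantity that changes while they are learning it. Each of them sees the quantity through noise and compensates by exchanging beliefs with her neighbors. Shahrampour, Rakhlin and Jadbabaie \cite{srj} studied this problem for a state that follows a geometric random walk, and proved two theorems about a pair of update rules. Their Theorem~5 expresses the steady state mean-square deviation (MSD) through the spectrum of the communication matrix. Their Theorem~8 bounds the \emph{regret}, the excess of the realized average loss over the MSD, by $\mathcal{O}(1/\sqrt T)$ with high probability. In this paper we give simpler proofs of both, for both rules.

The proof of the MSD formula in \cite{srj} writes the solution of a Lyapunov equation as a series, expands the series over pairs of eigenvectors, and evaluates the trace of the double sum. A formula of this type had been obtained for noisy consensus by Xiao {\it et al.} \cite{xbk}. Jadbabaie and Olshevsky \cite{jo} later treated reversible consensus matrices, using cyclicity of the trace to reduce the series to even powers of one matrix. We use the familiar fact that this reduction holds before taking the trace whenever the noise covariance commutes with the dynamics, as it does here. The series is then geometric, no eigenvector expansion is needed, and the whole covariance matrix comes out in closed form. The original proof is also elementary, so the saving here is one of computation.

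The saving is larger for regret. The argument of \cite{srj} bounds the regret by a spectral norm, expands the empirical covariance in the noise, estimates the bias, and bounds the effect of replacing one noise vector on the entire trajectory. It then invokes the matrix bounded differences inequality of Tropp \cite{tropp}, which rests on Lieb's concavity theorem. Related bounds for stable linear systems use McDiarmid's inequality \cite{gh} or the Hanson--Wright inequality \cite{ziemann}. Our proof expands one square, telescopes, and applies the scalar Azuma--Hoeffding inequality. It needs neither a bias estimate nor a comparison of trajectories. From \cite{srj} we keep the first step, which separates the initial error from the noise.

The telescoping device is not new. It is the martingale decomposition given by the Poisson equation, which Glynn and Ormoneit \cite{go} used for uniformly ergodic Markov chains, and Sayedana {\it et al.} used for finite Markov decision processes \cite{scm} and for a central limit theorem in linear quadratic control \cite{scm2}. In expectation it is a case of the weighted variance relation for adaptive networks \cite{sayed}. Our contribution is to apply it to the present problem, where the solution is explicit and the boundary term can be dropped because of its sign.

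Finally, the proof in \cite{srj} controls the spectral norm of the covariance error on its way to the regret. For completeness we recover that estimate too, in the stronger Frobenius norm and again without matrix concentration. The two theorems do not depend on this last part.

\section{Preliminaries}

\subsection{State and Observation Model}
The model is that of \cite{srj}. The state $x_t\in\Real$ and the private signal of agent $i\in\{1,\dots,N\}$ obey
\begin{align}
x_{t+1}=ax_t+r_t, \qquad y_{i,t}=x_t+w_{i,t}, \label{model}
\end{align}
where $a\in\Real$ is the \emph{rate of change}. The variables $r_t$ and $w_{i,t}$ have mean zero and variances $\sigma_r^2$ and $\sigma_w^2$, and any two of them are uncorrelated. We collect the signals and the observation noises in vectors $y_t,w_t\in\Real^N$, and write $\one$ for the all-ones vector.

\subsection{Communication Structure}
Agent $i$ gives weight $p_{ij}$ to agent $j$, and this weight is zero unless $j=i$ or the two are neighbors.

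\begin{assumption}\label{A1}
The matrix $P=[p_{ij}]$ has nonnegative entries, $P=P^\tr$, and $P\one=\one$.
\end{assumption}

We denote its eigenvalues by $\lambda_1(P)\geq\dots\geq\lambda_N(P)$. The further conditions $\lambda_2(P)<1$ and $\lambda_N(P)>-1$ imposed in \cite{srj} will not be needed.

\subsection{Estimate Updates}
Let $z_t\in\Real^N$ be the vector of beliefs and let $\alpha\in(0,1]$ be the \emph{signal weight}. The two rules of \cite{srj} can be written together as
\begin{align}
z_{t+1}=a\big(Pz_t+\alpha(By_t-z_t)\big), \qquad B\in\{I,P\}. \label{update}
\end{align}
With $B=I$ an agent uses her own signal, and with $B=P$ she uses the weighted average of the signals around her. These are the estimators called $\hat x$ and $\tilde x$ in \cite{srj}.

\subsection{Error Process}
The error is $\xi_t\triangleq z_t-x_t\one$. We take $\Ex\|\xi_0\|^2<\infty$, so that mean-square errors are defined. The next lemma records the error recursion of \cite{srj} together with the commutation on which we rely.

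\begin{lemma}\label{errorlemma}
Under Assumption \ref{A1}, we have $\xi_{t+1}=Q\xi_t+s_t$, where
\begin{align*}
Q\triangleq a(P-\alpha I) \qquad\text{and}\qquad s_t\triangleq a\alpha Bw_t-r_t\one.
\end{align*}
The vectors $s_t$ are centered and uncorrelated over time, and their covariance
\begin{align*}
S=\sigma_r^2\one\one^\tr+a^2\alpha^2\sigma_w^2B^2
\end{align*}
commutes with $Q$.
\end{lemma}

Iterating the recursion gives
\begin{align}
\xi_t=Q^t\xi_0+\eta_t, \qquad \eta_t\triangleq\sum_{k=0}^{t-1}Q^ks_{t-1-k}, \label{split}
\end{align}
so that $\eta_0=0$ and $\eta_{t+1}=Q\eta_t+s_t$. We write $\|\cdot\|$ for the Euclidean and spectral norms. As $Q$ is symmetric, its spectral radius is $\rho\triangleq\|Q\|$. When $\rho<1$, the matrix $M\triangleq(I-Q^2)^{-1}$ is symmetric positive definite and satisfies
\begin{align}
M=I+QMQ \qquad\text{and}\qquad \|M\|=\frac{1}{1-\rho^2}. \label{M}
\end{align}

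\section{Social Learning: Steady State and Regret Analysis}

In this section we state the two theorems. Their complete proofs are in the Supplementary Material.

\begin{definition}[Mean Square Deviation]
The steady state covariance and the MSD per agent are
\begin{align*}
\Sigma\triangleq\lim_{t\to\infty}\Ex[\xi_t\xi_t^\tr] \qquad\text{and}\qquad \mathrm{MSD}\triangleq\frac1N\Tr(\Sigma).
\end{align*}
\end{definition}

\begin{theorem}[MSD]\label{msd}
Under Assumption \ref{A1} and $\rho<1$, the limit $\Sigma$ exists and equals $MS$. Consequently,
\begin{align}
\mathrm{MSD}=\frac{\sigma_r^2}{1-a^2(1-\alpha)^2}+\frac1N\sum_{i=1}^N\frac{a^2\alpha^2\sigma_w^2\,b_i^2}{1-a^2(\lambda_i(P)-\alpha)^2}, \label{msdformula}
\end{align}
where $b_i=1$ if $B=I$, and $b_i=\lambda_i(P)$ if $B=P$.
\end{theorem}

Formula \eqref{msdformula} is Theorem~5 of \cite{srj}, where its two terms are called $R_{MSD}$ and $W_{MSD}$. The identity $\Sigma=MS$ also gives the deviation of each individual agent and the covariance between any two.

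\subsection*{Regret Analysis}

As in \cite{srj}, the regret at time $T$ is
\begin{align*}
R_T\triangleq\frac{1}{NT}\sum_{t=1}^T\big(\|\xi_t\|^2-\Tr(\Sigma)\big).
\end{align*}
Let $\Ex_t$ denote expectation given $s_0,\dots,s_{t-1}$. We assume that, for some $s>0$ and all $t<T$,
\begin{align}
\|s_t\|\leq s, \qquad \Ex_t[s_t]=0, \qquad \Ex_t[s_ts_t^\tr]=S. \label{noise}
\end{align}
The first condition is the boundedness hypothesis of \cite{srj}. The other two follow from independence of the $s_t$, which \cite{srj} uses in applying its Lemma~7.\footnote{Something beyond zero correlation between the two noises is necessary. Take $N=a=\alpha=1$, let $\varepsilon,w_0,w_1,\dots$ be independent uniform signs, and put $r_t=\varepsilon w_t$. Then $\Sigma=2$ and $\xi_t^2=(1-\varepsilon)^2$ for $t\geq1$, so with probability $1/2$ we have $R_T=2$ for every $T$.} Our only tool is the Azuma--Hoeffding inequality \cite{hoeffding,azuma}, whose standard proof we include.

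\begin{lemma}\label{azuma}
Let $d_0,\dots,d_{T-1}$ be real martingale differences with $|d_t|\leq c$, where $c>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\sum_t d_t\leq c\sqrt{2T\log(1/\delta)}$.
\end{lemma}

\begin{theorem}[Regret]\label{regret}
Assume \eqref{noise} and the conditions of Theorem \ref{msd}, and set
\begin{align*}
K\triangleq\frac{\|\xi_0\|^2}{1-\rho^2}+\frac{2s\|\xi_0\|}{(1-\rho)^2}.
\end{align*}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
R_T\leq\frac1N\bigg(\frac KT+\frac{1}{\sqrt T}\,\frac{2s^2\sqrt{2\log(1/\delta)}}{(1-\rho)^2}\bigg). \label{new}
\end{align}
\end{theorem}

In the same notation, Theorem~8 of \cite{srj} reads
\begin{align}
R_T\leq\frac KT+\frac1T\,\frac{s^2}{(1-\rho^2)^2}+\frac{1}{\sqrt T}\,\frac{8s^2\sqrt{2\log(N/\delta)}}{(1-\rho)^2}, \label{old}
\end{align}
and it follows from \eqref{new} term by term. The factor $1/N$ matters in large networks, because $s^2\geq\Tr(S)\geq N\sigma_r^2$. If $|r_t|\leq\bar r$ and $|w_{i,t}|\leq\bar w$, we may take $s=\sqrt N(\bar r+|a|\alpha\bar w)$. If the initial errors of the agents are also uniformly bounded, then \eqref{new} gives a bound that depends on the network only through $\rho$.

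\section{Concentration of the Empirical Covariance}

The regret is at most $\|\frac1T\sum_t\xi_t\xi_t^\tr-\Sigma\|$, and it is this norm that the proof in \cite{srj} estimates. To control it as well, we regard matrices as vectors with the Frobenius norm $\|\cdot\|_F$ and use the Euclidean form of Lemma \ref{azuma}. That form, and the use of $\cosh$ in proving it, can be found in the work of Pinelis \cite{pinelis}.

\begin{lemma}\label{vector}
Let $d_0,\dots,d_{T-1}$ be martingale differences in a Euclidean space with $\|d_t\|\leq c$, where $c>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\|\sum_t d_t\|\leq c\sqrt{2T\log(2/\delta)}$.
\end{lemma}

\begin{proposition}\label{covariance}
Under the conditions of Theorem \ref{regret}, with probability at least $1-\delta$,
\begin{align*}
\bigg\|\frac1T\sum_{t=1}^T\xi_t\xi_t^\tr-\Sigma\bigg\|_F\leq\frac KT+\frac1T\,\frac{s^2}{(1-\rho^2)^2}+\frac{1}{\sqrt T}\,\frac{2s^2\sqrt{2\log(2/\delta)}}{(1-\rho)^2}.
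\end{align*}
\end{proposition}

The Frobenius norm dominates the spectral norm. Hence, in any network with at least two agents, the right side of \eqref{old} bounds the spectral norm too.

\section{Conclusion}

We proved the MSD formula and the regret bound of \cite{srj} with the single matrix $M=(I-Q^2)^{-1}$. As the sum of a geometric series, it gives the steady state covariance. As a quadratic form, it reduces the regret to a scalar martingale with bounded increments. The second argument also gains a factor of $N$, removes the $\log N$, and requires only that the noise have the right conditional mean and covariance.

\section*{Supplementary Material}

\noindent\textbf{\emph{Proof of Lemma \ref{errorlemma}}}. Since $B\one=\one$ and $Q\one=a(1-\alpha)\one$, equations \eqref{model} and \eqref{update} give
\begin{align*}
z_{t+1}=Qz_t+a\alpha x_t\one+a\alpha Bw_t, \qquad x_{t+1}\one=Q(x_t\one)+a\alpha x_t\one+r_t\one.
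\end{align*}
Subtracting yields the recursion. The moments of $s_t$ follow because the scalar noises are centered and uncorrelated. Finally, $P$ commutes with $B$, and $P\one\one^\tr=\one\one^\tr=\one\one^\tr P$, so $QS=SQ$. \qed

\bigskip
\noindent\textbf{\emph{Proof of Theorem \ref{msd}}}. By \eqref{split} and Lemma \ref{errorlemma},
\begin{align*}
\Ex[\eta_t\eta_t^\tr]=\sum_{k=0}^{t-1}Q^kSQ^k=\sum_{k=0}^{t-1}Q^{2k}S\ \longrightarrow\ MS.
\end{align*}
As $\xi_t-\eta_t=Q^t\xi_0\to0$ in mean square, $\Ex[\xi_t\xi_t^\tr]$ has the same limit. Using $Q\one=a(1-\alpha)\one$, we get
\begin{align*}
\Sigma=MS=\frac{\sigma_r^2}{1-a^2(1-\alpha)^2}\,\one\one^\tr+a^2\alpha^2\sigma_w^2\,MB^2.
\end{align*}
The matrix $MB^2$ is a rational function of $P$, so its eigenvalues are $b_i^2/(1-a^2(\lambda_i(P)-\alpha)^2)$. Taking the trace and dividing by $N$ gives \eqref{msdformula}. \qed

\bigskip
\noindent\textbf{\emph{Proof of Lemma \ref{azuma}}}. Let $\theta>0$. On $[-c,c]$ the function $e^{\theta x}$ lies below its chord, so the conditional mean of $e^{\theta d_t}$ given the past is at most $\cosh(\theta c)\leq e^{\theta^2c^2/2}$. Hence $\Ex[e^{\theta\sum_td_t}]\leq e^{T\theta^2c^2/2}$. For $u>0$, Markov's inequality with $\theta=u/(Tc^2)$ gives $\mathbb{P}\{\sum_td_t>u\}\leq e^{-u^2/(2Tc^2)}$, and we choose $u$ to make this equal to $\delta$. \qed

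\bigskip
\noindent\textbf{\emph{Proof of Theorem \ref{regret}}}. By \eqref{split}, we have $\|\eta_t\|\leq s/(1-\rho)$ for $t\leq T$, and therefore
\begin{align}
\sum_{t=1}^T\big(\|\xi_t\|^2-\|\eta_t\|^2\big)\leq\sum_{t=1}^T\bigg(\rho^{2t}\|\xi_0\|^2+\frac{2\rho^ts\|\xi_0\|}{1-\rho}\bigg)\leq K. \label{transient}
\end{align}
Let $V_t\triangleq\eta_t^\tr QMQ\eta_t$. Using \eqref{M} and then $\eta_{t+1}=Q\eta_t+s_t$, we find
\begin{align*}
\|\eta_{t+1}\|^2+V_{t+1}=\eta_{t+1}^\tr M\eta_{t+1}=V_t+g_t, \qquad g_t\triangleq s_t^\tr M(2Q\eta_t+s_t).
\end{align*}
We sum over $0\leq t<T$. Since $V_0=0\leq V_T$, the result together with \eqref{transient} gives
\begin{align}
NT\,R_T\leq K+\sum_{t=0}^{T-1}\big(g_t-\Tr(\Sigma)\big). \label{martingale}
\end{align}
The vector $\eta_t$ is determined by $s_0,\dots,s_{t-1}$, so \eqref{noise} and Theorem \ref{msd} yield
\begin{align*}
\Ex_t[g_t]=\Tr(MS)=\Tr(\Sigma), \qquad |g_t|\leq\frac{s}{1-\rho^2}\bigg(\frac{2\rho s}{1-\rho}+s\bigg)=\frac{s^2}{(1-\rho)^2}.
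\end{align*}
The summands in \eqref{martingale} are thus martingale differences bounded by $2s^2/(1-\rho)^2$, and Lemma \ref{azuma} gives \eqref{new}. \qed

\bigskip
\noindent\textbf{\emph{Proof of Lemma \ref{vector}}}. Put $Z_t\triangleq\sum_{\tau<t}d_\tau$ and let $\theta>0$. The function $\phi(v)\triangleq\cosh(\theta\sqrt v)$ has a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. We have
\begin{align*}
\|Z_{t+1}\|^2\leq\|Z_t\|^2+c^2+2\langle Z_t,d_t\rangle.
\end{align*}
The right side lies between $(\|Z_t\|-c)^2$ and $(\|Z_t\|+c)^2$, and its conditional mean is the midpoint. Bounding $\phi$ by its chord shows that the conditional mean of $\cosh(\theta\|Z_{t+1}\|)$ is at most
\begin{align*}
\tfrac12\cosh\big(\theta(\|Z_t\|-c)\big)+\tfrac12\cosh\big(\theta(\|Z_t\|+c)\big)=\cosh(\theta\|Z_t\|)\cosh(\theta c).
\end{align*}
Hence $\Ex[e^{\theta\|Z_T\|}]\leq2\cosh(\theta c)^T\leq2e^{T\theta^2c^2/2}$, and we finish as in Lemma \ref{azuma}. \qed

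\bigskip
\noindent\textbf{\emph{Proof of Proposition \ref{covariance}}}. Since $\|uv^\tr\|_F=\|u\|\|v\|$, the middle expression in \eqref{transient} also bounds $\sum_{t=1}^T\|\xi_t\xi_t^\tr-\eta_t\eta_t^\tr\|_F$, which is therefore at most $K$. It remains to treat $\Delta_t\triangleq\eta_t\eta_t^\tr-\Sigma$. Multiplying the identity in \eqref{M} by $S$ gives $\Sigma=S+Q\Sigma Q$, and so
\begin{align*}
\Delta_{t+1}=Q\Delta_tQ+D_t, \qquad D_t\triangleq Q\eta_ts_t^\tr+s_t\eta_t^\tr Q+s_ts_t^\tr-S.
\end{align*}
Iterating from $\Delta_0=-\Sigma$ and summing, we obtain
\begin{align*}
\sum_{t=1}^T\Delta_t=-\sum_{t=1}^TQ^t\Sigma Q^t+\sum_{t=0}^{T-1}d_t, \qquad d_t\triangleq\sum_{k=0}^{T-1-t}Q^kD_tQ^k.
\end{align*}
We have $\|S\|_F\leq\Ex\|s_0\|^2\leq s^2$, so $\|\Sigma\|_F\leq s^2/(1-\rho^2)$. As $\|QXQ\|_F\leq\rho^2\|X\|_F$ for every $X$, the first sum on the right has Frobenius norm at most $s^2/(1-\rho^2)^2$. By \eqref{noise}, the $d_t$ are martingale differences, and
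\begin{align*}
\|d_t\|_F\leq\frac{\|D_t\|_F}{1-\rho^2}\leq\frac{1}{1-\rho^2}\bigg(\frac{2\rho s^2}{1-\rho}+2s^2\bigg)\leq\frac{2s^2}{(1-\rho)^2}.
\end{align*}
Lemma \ref{vector} bounds the second sum. Adding the three contributions and dividing by $T$ proves the claim. \qed

\end{document}
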